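# The Cost of Achieving the Best Portfolio in Hindsight at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ordentlich and Cover showed that an investor in $m$ assets who knows the horizon $n$ can guarantee a fraction $V_n$, and no more, of the wealth of the best constant rebalanced portfolio in hindsight. We remove the assumption that the horizon is known. For arbitrary non-negative price relatives, a single non-anticipating strategy guarantees the fraction $V_n/C_m$ on every day $n$. The least possible constant satisfies $C_m\le 0.93+0.34\sqrt{m-1}$ for every $m\ge2$, and $C_m\sim\kappa\sqrt m$ as $m\to\infty$, where $\kappa>0$ is an explicit integral. In the same comparison the Dirichlet$(1/2)$ universal portfolio loses a factor of at least $2^{(m-1)/2}$. We also determine, within absolute constant factors, the capital needed to meet any prescribed sequence of such guarantees. This capital is the worst-case hedging cost of a hindsight allocation option with early exercise.

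*Key words:* Universal portfolio, unknown horizon, minimax regret, optimal stopping.

## 1 Introduction

An investor seldom knows the day on which the account will be closed. This paper asks what that ignorance costs when the target is the best constant rebalanced portfolio in hindsight.

When the closing day $n$ is known, Ordentlich and Cover (1998) give a complete answer. Let $\hat S_n$ be the investor's wealth and $S_n^*$ that of the best constant rebalanced portfolio. The largest ratio $\hat S_n/S_n^*$ that can be guaranteed over all markets of $m$ assets is

$$V_n=\Bigg[\sum_{k_1+\dots+k_m=n}\binom{n}{k_1,\dots,k_m}\prod_{r=1}^m\Big(\frac{k_r}{n}\Big)^{k_r}\Bigg]^{-1}.$$

The strategy that attains $V_n$ depends on $n$. For an unknown horizon they point to the Dirichlet$(1/2)$ universal portfolio, which stays within a factor of $V_n$ that is independent of $n$. That factor, however, is exponential in the number of assets.

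We change their contest in one respect: nature now chooses the closing day as well as the prices. The investor is measured against what could have been guaranteed had that day been announced. Our main result identifies the least constant $C_m$ for which one strategy achieves

$$\hat S_n\ \ge\ \frac{V_n}{C_m}\,S_n^*\qquad\text{for every } n \text{ and every market sequence}, \tag{1}$$

and shows that

$$C_m\le 0.93+0.34\sqrt{m-1}\quad(m\ge2),\qquad \lim_{m\to\infty}\frac{C_m}{\sqrt m}=\kappa>0 . \tag{2}$$

For 500 assets, an unknown horizon therefore costs a factor less than 9, where the Dirichlet portfolio loses more than $2^{249}$. In terms of log wealth, the least excess over the known-horizon minimax regret that can be guaranteed at all horizons is $\frac12\log m+\log\kappa+o(1)$ as $m\to\infty$.

Some closing days may matter more than others. This leads to an option that can be exercised on any day $n$ for a prescribed multiple of $S_n^*$. We show that the days fall into about $2\sqrt m$ explicit blocks, and that the worst-case hedging cost is, within absolute constant factors, a sum of one charge per block. This holds for every $m$ and every choice of the multiples.

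Universal portfolios originate with Cover (1991). Cover and Ordentlich (1996) analyzed the Dirichlet portfolio and reduced its worst case to markets in which one asset pays each day. On those markets investment is the same as sequential data compression, whose fixed-horizon problem was solved by Shtarkov (1987). Our lower bounds use only those markets, so the results also hold for the coding of memoryless sources.

The closest earlier work on the horizon is in the coding literature. For fixed $m$, Xie and Barron (2000) attain $(1-o(1))V_n$ with a prior that depends on $n$. Watanabe and Roos (2015) prove that no horizon-independent strategy does so, and relate this to the inconsistency of Shtarkov's distributions across horizons. That inconsistency is also studied by Bartlett et al. (2013), and it is our starting point. Yang and Barron (2014) treat large alphabets and unknown sample sizes. Their estimate of the overhead, based on a Laplace approximation, is $\frac32\log m$ plus terms that grow with $n$. We know of no earlier determination of even the order of growth of $C_m$.

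Adversarial stopping has been studied for prediction with expert advice by Luo and Schapire (2014) and Harvey, Liaw, Perkins, and Randhawa (2020). Another line of work seeks fast portfolio algorithms and accepts guarantees that decay as a higher power of $n$ than $V_n$; see Jézéquel, Ostrovskii, and Gaillard (2022) and Jouanne, Santoni, and Scullin (2026). We study the best possible guarantee and make no claim about running time.

Section 2 gives the definitions. Section 3 solves the contest and proves (1) and (2). Section 4 treats the option.

## 2 Notation and definitions

There are $m\ge2$ assets. A market sequence $\mathbf x^n=\mathbf x_1,\dots,\mathbf x_n$ consists of non-zero price-relative vectors in $\mathbb R_+^m$. With $\mathcal B$ the probability simplex in $\mathbb R^m$, put

$$S_n^*(\mathbf x^n)=\max_{\mathbf b\in\mathcal B}\prod_{i=1}^n\mathbf b\cdot\mathbf x_i .$$

A non-anticipating strategy is an infinite sequence of maps $\hat{\mathbf b}_i(\mathbf x^{i-1})\in\mathcal B$. One dollar invested in it grows to $\hat S_n(\mathbf x^n)=\prod_{i\le n}\hat{\mathbf b}_i\cdot\mathbf x_i$.

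**Definition 1** *A schedule is a sequence $a=(a_n)_{n\ge1}$ of non-negative numbers. Its cost $C(a)$ is the infimum of the initial capitals $S_0$ for which some non-anticipating strategy satisfies*

$$S_0\,\hat S_n(\mathbf x^n)\ge a_nV_nS_n^*(\mathbf x^n)\qquad\text{for all } n\ge1 \text{ and all }\mathbf x^n. \tag{3}$$

*We write $C_m$ for the cost of the schedule $a_n\equiv1$.*

For a word $u\in\{1,\dots,m\}^n$, let $k_r(u)$ be the number of occurrences of the letter $r$. With $0^0=1$, Shtarkov's distribution is

$$P_n(u)=\frac1{M_n}\prod_{r=1}^mk_r(u)^{k_r(u)}=V_n\max_{\mathbf b\in\mathcal B}\prod_{i=1}^nb_{u_i},\qquad M_n=\frac{n^n}{V_n}. \tag{4}$$

Expectation under $P_n$ is written $E_n$, and $E[X;\mathcal E]$ means $E[X1_{\mathcal E}]$. For a random word of length at least $n$, we write $k_r(n)$ for the count of $r$ among its first $n$ letters.

**Definition 2** *A stopping rule is a finite set of non-empty words, none a prefix of another. For a sequence of letters, $\tau$ is the length of its prefix in this set, and $\tau=\infty$ if there is none.*

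To define $\kappa$, associate with each $\lambda>0$ the numbers $t\in(0,1)$, $q$ and $z$ given by

$$\lambda=\frac{t}{(1-t)^2},\qquad q=1-t,\qquad z=te^{-t}.$$

Let $K$ have the distribution

$$\pi_\lambda(k)=q\,\frac{k^kz^k}{k!},\qquad k=0,1,\dots, \tag{5}$$

which has mean $\lambda$ (see Section 3.2). Put $f(k)=(k+1)^{k+1}/k^k$ and

$$\sigma(\lambda)=\frac{\min_{c_0,c_1}\sqrt{E\,(f(K)-c_0-c_1K)^2}}{Ef(K)},\qquad \kappa=\frac1{\sqrt{2\pi}}\int_0^\infty\sigma(\lambda)\,d\lambda . \tag{6}$$

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants, and $c$ denotes a positive absolute constant that may change from line to line.

## 3 Worst-case analysis

**Theorem 1 (Max-min ratio over all horizons)** *For every $m\ge2$,*

$$\max_{\hat{\mathbf b}}\ \inf_{n\ge1}\ \inf_{\mathbf x^n}\ \frac{\hat S_n(\mathbf x^n)}{V_nS_n^*(\mathbf x^n)}=\frac1{C_m},$$

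*where*

$$C_m=\sup_\tau\sum_{n\ge1}P_n(\tau=n)\ \le\ 0.93+0.34\sqrt{m-1}$$

*and the supremum is over stopping rules. Moreover $0<\kappa<\infty$, and $C_m/\sqrt m\to\kappa$ as $m\to\infty$.*

**Remark:** The sum can exceed one because each term uses a different distribution. Nature gains to the extent that it can infer from the letters, in time to stop, which $P_n$ produced them.

**Remark:** Numerical quadrature of (6) gives $\kappa\approx0.15$. This value is not used in the proofs.

Two natural strategies show what has to be overcome. One divides the capital among the optimal strategies for the different horizons. The guarantee that this directly gives on day $n$ is $V_n$ times the share assigned to $n$, and the shares tend to zero. The other is the Dirichlet$(1/2)$ portfolio. If only the first asset ever pays, its ratio is

$$\frac{\hat S_n}{S_n^*}=\frac{\Gamma(m/2)\,\Gamma(n+1/2)}{\Gamma(1/2)\,\Gamma(n+m/2)}\sim 2^{-(m-1)/2}\,V_n\qquad(n\to\infty),$$

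since $V_n\sim\Gamma(m/2)\pi^{-1/2}(2/n)^{(m-1)/2}$ (Ordentlich and Cover (1998), Lemma 3).

We begin by reducing the contest to a stopping problem. The reduction is a direct combination of the extremal strategies of Ordentlich and Cover with the envelope of Snell (1952). The main work is to evaluate the resulting supremum.

**Lemma 1** *For every schedule,*

$$C(a)=\sup_\tau\sum_{n\ge1}a_nP_n(\tau=n). \tag{7}$$

*If this is finite, some strategy satisfies (3) with $S_0=C(a)$.*

**Proof:** Suppose (3) holds. For a word $u$ of length $n$, let $Q(u)$ be the value of $\hat S_n$ on the market whose $i$th vector is the unit vector $\mathbf e_{u_i}$. On this market $V_nS_n^*=P_n(u)$. Since $Q(\emptyset)=1$ and $\sum_jQ(uj)=Q(u)$, the values of $Q$ on the words of a stopping rule sum to at most one. Summing (3) over those words gives $S_0\ge\sum_na_nP_n(\tau=n)$.

Conversely, suppose the supremum is finite. Let $W(u)$ be the same supremum restricted to rules all of whose words have $u$ as a prefix. Then $W(u)\ge\sum_jW(uj)$, and $W(u)\ge a_nP_n(u)$ when $u$ has length $n\ge1$. Define

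$$Q(\emptyset)=1,\qquad Q(uj)=Q(u)\frac{W(uj)}{\sum_rW(ur)},$$

reading the fraction as $1/m$ if its denominator vanishes. By induction, $W(\emptyset)Q(u)\ge W(u)$.

Write $x(u)=\prod_ix_{i,u_i}$. On day $n$ use the portfolio

$$\hat b_{nj}=\frac{\sum_{|u|=n-1}Q(uj)\,x(u)}{\sum_{|u|=n-1}Q(u)\,x(u)},$$

or any portfolio if the denominator is zero. The daily returns telescope to $\hat S_n=\sum_{|u|=n}Q(u)x(u)$. By (4), for every $\mathbf b\in\mathcal B$,

$$W(\emptyset)\hat S_n\ge a_n\sum_{|u|=n}P_n(u)x(u)\ge a_nV_n\sum_{|u|=n}\prod_{i=1}^nb_{u_i}x_{i,u_i}=a_nV_n\prod_{i=1}^n\mathbf b\cdot\mathbf x_i .$$

Thus (3) holds with $S_0=W(\emptyset)$. $\Box$

If $a$ is the indicator of one day, (7) gives $C(a)=1$, which is the theorem of Ordentlich and Cover. Taking $a_n\equiv1$ gives the two identities in Theorem 1. The bound on $C_m$ is proved in Section 3.1 and the limit in Section 3.3.

### 3.1 Bounds on $C_m$

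The dependence of $P_n$ on the horizon comes from the failure of $f$ to be affine. We measure that failure by

$$\delta(k)=e\big(k+\tfrac12\big)-f(k).$$

Its first values are $\delta(0)=e/2-1$, $\delta(1)=3e/2-4$ and $\delta(2)=5e/2-27/4$. Put $\alpha=1-\delta(1)/\delta(0)=0.784\ldots$. Monotonicity properties of this function are known (Alzer and Berg (2002)). We prove the ones we need.

**Lemma 2** *The function $\delta$ is positive, decreasing and strictly convex. For all integers $k\ge0$, $f(k)\ge ek+1$ and*

$$f(k)\big(\delta(k)-\delta(k+1)\big)\ge\alpha\,\delta(k). \tag{8}$$

**Proof:** For real $x>0$ put $y=1/(x+1)$. Then $f(x)=eG(y)/y$, where

$$G=e^{-A},\qquad A(y)=\sum_{i\ge1}\frac{y^i}{i(i+1)}.$$

Let $U=s/(1-sy)$ with $s$ uniform on $[0,1]$. Then $A'=EU$, $A''=EU^2$ and $A'''=2EU^3$, so

$$-G''=G\operatorname{Var}U>0,\qquad -G'''=G\,E\big[(U-EU)^2(2U+EU)\big]>0 .$$

Hence $\delta''(x)=-ey^3G''(y)>0$. Since $G(0)=1$ and $G'(0)=-1/2$, Taylor's formula gives

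$$(x+1)\delta(x)=e\,\frac{1-y/2-G(y)}{y^2}=-e\int_0^1(1-s)G''(sy)\,ds .$$

This is positive and decreasing in $x$. By continuity these conclusions extend to $x=0$.

In particular $\delta(k)\le\delta(0)$, which says that $f(k)\ge ek+1$. Also $\delta(k)-\delta(k+1)\ge\delta(k)/(k+2)$. For $k\ge1$ we have $f(k)\ge k+2$, and (8) follows. For $k=0$, (8) is the definition of $\alpha$. $\Box$

Define

$$Z_n=\sum_rf(k_r(n)),\qquad D_n=\sum_r\delta(k_r(n)),\qquad \rho_n=E_nZ_n,\qquad d_n=E_nD_n .$$

Then $Z_n+D_n=e(n+m/2)$ and $\rho_n\ge en+m$. Appending the letter $r$ multiplies $\prod_sk_s^{k_s}$ by $f(k_r)$. Therefore $\rho_n=M_{n+1}/M_n$, and

$$\sum_jP_{n+1}(uj)=P_n(u)\frac{Z_n(u)}{\rho_n}=P_n(u)\Big(1-\frac{D_n(u)-d_n}{\rho_n}\Big). \tag{9}$$

The total variation distance between $P_n$ and this marginal of $P_{n+1}$ is

$$\epsilon_n=E_n(D_n-d_n)^+/\rho_n .$$

Write $P_n(\tau=n)=P_n(\tau\le n)-P_n(\tau\le n-1)$ and sum over $n$. By (9),

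$$\sum_{n=N_1}^{N_2}P_n(\tau=n)=P_{N_2}(\tau\le N_2)-P_{N_1}(\tau<N_1)+\sum_{n=N_1}^{N_2-1}\frac{E_n[D_n-d_n;\,\tau\le n]}{\rho_n}. \tag{10}$$

The $n$th term of the last sum has absolute value at most $\epsilon_n$. Thus every stopping rule satisfies

$$\sum_{n=N_1}^{N_2}P_n(\tau=n)\le1+\sum_{n=N_1}^{N_2-1}\epsilon_n . \tag{11}$$

**Proof of the bound in Theorem 1:** We show that each $\epsilon_n$ is paid for by a decrease in $d_n$. Appending two letters gives

$$\rho_n\rho_{n+1}=\frac{M_{n+2}}{M_n}=E_n\sum_rf(k_r)\big[Z_n+f(k_r+1)-f(k_r)\big].$$

Substitute $f(k+1)-f(k)=e+\delta(k)-\delta(k+1)$ on the right and $\rho_{n+1}=\rho_n+e+d_n-d_{n+1}$ on the left. The result is

$$\rho_n(d_n-d_{n+1})=\operatorname{Var}_nD_n+E_n\sum_rf(k_r)\big(\delta(k_r)-\delta(k_r+1)\big). \tag{12}$$

Let $\eta_n=E_n(D_n-d_n)^+=\frac12E_n|D_n-d_n|$. Then $\operatorname{Var}_nD_n\ge4\eta_n^2$, and $\eta_n\le d_n$ because $D_n\ge0$. By (8) and (12), $d_n$ is decreasing and

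$$\epsilon_n\le(d_n-d_{n+1})\frac{\eta_n}{4\eta_n^2+\alpha d_n}\le(d_n-d_{n+1})\,\gamma(d_n),$$

where

$$\gamma(x)=\max_{0\le\eta\le x}\frac{\eta}{4\eta^2+\alpha x}=\begin{cases}1/(4x+\alpha),&0<x\le\alpha/4,\\[2pt] 1/(4\sqrt{\alpha x}),&x\ge\alpha/4.\end{cases}$$

Since $\gamma$ is decreasing, $\sum_{n\ge2}\epsilon_n\le\int_0^{d_2}\gamma$. Also $\epsilon_1=0$, since $D_1$ is constant.

Under $P_2$ the two letters agree with probability $4/(m+3)$. Hence

$$d_2-(m-1)\delta(0)=\frac{4\delta(2)-(m-1)\big(\delta(0)-2\delta(1)\big)}{m+3}<0,$$

because $4\delta(2)<0.19$ and $\delta(0)-2\delta(1)>0.20$. As $\delta(0)>\alpha/4$, (7) and (11) give

$$C_m\le1+\int_0^{(m-1)\delta(0)}\gamma(x)\,dx=\frac{3+\log2}{4}+\frac{e-2}{4\sqrt{3-e}}\sqrt{m-1}.$$

The two constants are $0.923\ldots$ and $0.338\ldots$. $\Box$

### 3.2 Independent counts

For sharper estimates we replace the counts by independent variables with law (5). This representation of $P_n$ is that of Yang and Barron (2014). The underlying generating function was used to estimate $V_n$ by Szpankowski and Weinberger (2012).

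The tree function $T(w)=\sum_{k\ge1}k^{k-1}w^k/k!$ satisfies the classical identities

$$T(w)e^{-T(w)}=w,\qquad\sum_{k\ge0}\frac{k^kw^k}{k!}=\frac1{1-T(w)}\qquad(|w|<1/e).$$

So $T(z)=t$, and $\pi_\lambda$ is a probability distribution. Its cumulants are obtained by applying $(t/q)\,d/dt$ repeatedly to $-\log q$. The $j$th cumulant is $t/q^{2j}$ times a polynomial in $t$. In particular,

$$EK=\lambda,\qquad v:=\operatorname{Var}K=\frac{t(1+t)}{q^4},\qquad EK(K-1)=(4-t)\lambda^2,\qquad E(K-\lambda)^4\lesssim\frac{v^2}{t}. \tag{13}$$

Note that $t\asymp\min(\lambda,1)$ and $q\asymp\min(1,\lambda^{-1/2})$. The identity

$$(k+1)\pi_\lambda(k+1)=zf(k)\pi_\lambda(k) \tag{14}$$

gives

$$\bar f(\lambda):=Ef(K)=\frac\lambda z=\frac{e^t}{q^2},\qquad \bar\delta(\lambda):=E\delta(K)=e\,\frac{1-q+q^2/2-e^{-q}}{q^2}\le\frac{eq}6 .$$

Set

$$\xi(k)=\frac{f(k)}{\bar f}-\frac k\lambda+\frac{k-\lambda}{v}.$$

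Clearly $E\xi(K)=0$. By (14), $E[Kf(K)]/\bar f=E[K(K-1)]/\lambda$, so also $E[K\xi(K)]=0$. Thus $\xi$ is the residual of $f/\bar f$ after linear regression on $K$, and $\sigma(\lambda)^2=E\xi(K)^2>0$.

We shall use the scales

$$\beta(\mu)=\min(\mu,\mu^{-1/4}),\qquad\omega(\mu)=\min(\mu^2,\mu^{-1/4}),$$

and the following modification of $\delta$ by an affine function:

$$\psi_\mu(k)=\begin{cases}\delta(k)-\delta(0)+k\big(\delta(0)-\delta(1)\big),&\mu\le1,\\ \delta(k),&\mu>1.\end{cases}$$

The next lemma says that, in the independent model, a later horizon makes $D_n$ smaller on average. This is the signal that nature will use in deciding when to stop.

**Lemma 3** *Let $0<\mu\le\lambda$ and $p=\mu/\lambda$. Let $K\sim\pi_\lambda$, and given $K$ let $K'\sim\operatorname{Bin}(K,p)$. Then*

$$\bar\delta(\mu)-E\delta(K')\gtrsim\beta(\mu)\,\omega(\mu)\min(1,\lambda/\mu-1), \tag{15}$$

$$E\psi_\mu(K')^2\le4\beta(\mu)^2. \tag{16}$$

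**Proof:** Fix $\mu$. Put $h(k)=E\delta(\operatorname{Bin}(k,p))$ and $g(\lambda)=Eh(K)=E\delta(K')$, so that $g(\mu)=\bar\delta(\mu)$. We have

$$\frac{\partial}{\partial\lambda}\log\pi_\lambda(k)=\frac{k-\lambda}v,\qquad p\frac{\partial h(k)}{\partial p}=k\big(h(k)-h(k-1)\big),\qquad\frac{dp}{d\lambda}=-\frac p\lambda .$$

By (14), $E[Kh(K-1)]=zE[f(K)h(K)]$. The geometric tails of $\pi_\lambda$ justify termwise differentiation, and we obtain

$$g'(\lambda)=E[h(K)\xi(K)].$$

For $i<j<k$ write

$$[h]_{ijk}=(k-j)h(i)-(k-i)h(j)+(j-i)h(k).$$

This is the determinant of the values of the functions $1,x,h(x)$ at $i,j,k$. It is non-negative when $h$ is convex.

The matrix of expected products of $(1,K,h(K))$ with $(1,K,\xi(K))$ has determinant $v\,g'(\lambda)$. Also $[\xi]_{ijk}=-[\delta]_{ijk}/\bar f$. The Cauchy–Binet formula, used as in Karlin (1968), therefore gives

$$-g'(\lambda)=\frac1{v\bar f}\sum_{i<j<k}\pi_\lambda(i)\pi_\lambda(j)\pi_\lambda(k)\,[h]_{ijk}[\delta]_{ijk}.$$

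Second differences satisfy $\Delta^2h(k)=p^2E\,\Delta^2\delta(\operatorname{Bin}(k,p))$. Hence $h$ is convex and every term of the sum is non-negative.

Now $\Delta^2\delta(0)=1/4$ and $\Delta^2h(0)=p^2/4$. Thus $\delta-\frac141_{\{0\}}$ and $h-\frac{p^2}41_{\{0\}}$ are still convex, so

$$[\delta]_{0jk}\ge\frac{k-j}4,\qquad[h]_{0jk}\ge\frac{p^2(k-j)}4 .$$

By (13),

$$\sum_{1\le j<k}\pi_\lambda(j)\pi_\lambda(k)(k-j)^2=t\,EK^2-\lambda^2=2t\lambda^2 .$$

Keeping only the terms with $i=0$, we find

$$-g'(\lambda)\ge\frac{p^2qt\lambda^2}{8v\bar f}=\frac{p^2t^2q^3e^{-t}}{8(1+t)} .$$

This is positive for all $\lambda\ge\mu$. For $\mu\le\lambda\le2\mu$ it is $\asymp\min(\mu^2,\mu^{-3/2})=\beta(\mu)\omega(\mu)/\mu$. Integration proves (15).

If $\mu\le1$, Lemma 2 gives $0\le\psi_\mu(k)\le(k-1)^+$. Then $E\psi_\mu(K')^2\le EK'(K'-1)\le4\mu^2$ by (13). If $\mu>1$, then $E\delta(K')^2\le E\delta(K')\le\bar\delta(\mu)\le\mu^{-1/2}$. This proves (16). $\Box$

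We next transfer estimates from the independent model to $P_N$. The method is the standard one of comparing densities through a local limit theorem, as in Diaconis and Freedman (1988). We need it uniformly in $N/m$.

**Lemma 4** *There is an absolute constant $m_0$ with the following property. Let $m,N\ge m_0$ and $1\le n\le N$. Let $(K_r,K_r')$, $r\le m$, be independent copies of the pair in Lemma 3, with $\lambda=N/m$ and $\mu=n/m$.*

*(a) Under $P_N$, the array $(k_r(N),k_r(n))_r$ has the law of $(K_r,K_r')_r$ conditioned on*

$$\mathcal A=\Big\{\sum_rK_r=N,\ \sum_rK_r'=n\Big\}.$$

*Moreover $\Pr(\mathcal A)\gtrsim(mNv)^{-1/2}$.*

*(b) Let $I$ be a set of at most $2m/3$ letters, and let $\mathcal E=\{\sum_{r\in I}k_r(N)\le N/2\}$. For every function $\Phi\ge0$,*

$$E_N\big[\Phi\big((k_r(n))_{r\in I}\big);\mathcal E\big]\lesssim E\,\Phi\big((K_r')_{r\in I}\big).$$

*If $n=N$, the restriction to $\mathcal E$ may be dropped.*

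**Proof:** Under $P_N$ the final counts have probability proportional to $\prod_rk_r^{k_r}/k_r!$. Given these, the counts at time $n$ are multivariate hypergeometric, as are independent binomials with a common $p$ conditioned on their sum. This proves the identity of laws.

Let $\phi(\theta)=Ee^{i\theta K}=q/(1-w)$, where $w=T(ze^{i\theta})$. We claim that

$$|\phi(\theta)|^{-4}\ge1+cv\theta^2\qquad(|\theta|\le\pi). \tag{17}$$

The coefficients of $T$ are non-negative, so $|w|\le t$ and $\operatorname{Re}(t-w)\ge z(1-\cos\theta)$. Hence $|1-w|\ge q+z(1-\cos\theta)$. This proves (17) for $\lambda\le1$, where $z\asymp v$.

For $\lambda\ge1$, integrate the derivative of $xe^{-x}$ along the segment from $t$ to $w$. On that segment $|1-x|\le|1-w|$ and $|e^{-x}|\le e$, so

$$z\,|e^{i\theta}-1|\le e\,|t-w|\,|1-w| .$$

Since $|1-w|^2\ge q^2+|t-w|^2$, it follows that

$$|1-w|^4\ge q^4+e^{-2}z^2|e^{i\theta}-1|^2 .$$

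Here $z^2/q^4\asymp v$, and (17) follows.

Take $m_0\ge12$. For $\ell\ge m/3$, (17) and Bernoulli's inequality give $|\phi(\theta)|^\ell\le(1+cmv\theta^2)^{-1}$. Fourier inversion yields

$$\max_s\Pr(K_1+\dots+K_\ell=s)\lesssim(mv)^{-1/2}. \tag{18}$$

Now consider any sequence of pairs $(m,N)$ with $\min(m,N)\to\infty$. By (13), the Lyapunov ratio $E(K-\lambda)^4/(mv^2)$ is $\lesssim1/(mt)\asymp1/\min(m,N)$. So the characteristic function of $(\sum_rK_r-N)/\sqrt{mv}$ at $\zeta$ tends to $e^{-\zeta^2/2}$. For $|\zeta|\le\pi\sqrt{mv}$ it is bounded by $(1+c\zeta^2)^{-1}$. Fourier inversion and dominated convergence give $\sqrt{2\pi mv}\,\Pr(\sum_rK_r=N)\to1$. Hence, for $m_0$ large enough,

$$\Pr\Big(\sum_rK_r=N\Big)\gtrsim(mv)^{-1/2}. \tag{19}$$

For $n<N$ and $p=n/N$, the standard binomial estimates are

$$\Pr(\operatorname{Bin}(N,p)=n)\gtrsim\frac1{\sqrt{Np(1-p)}},\qquad\max_s\Pr(\operatorname{Bin}(N',p)=s)\lesssim\frac1{\sqrt{N'p(1-p)}}. \tag{20}$$

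Since $\Pr(\mathcal A)=\Pr(\sum_rK_r=N)\Pr(\operatorname{Bin}(N,p)=n)$, and the last factor is one when $n=N$, part (a) follows.

Conditioning on $\mathcal A$ multiplies the probability of a value of $(K_r,K_r')_{r\in I}$ with totals $s,s'$ by

$$\frac{\Pr(\sum_{r\notin I}K_r=N-s)}{\Pr(\sum_rK_r=N)}\cdot\frac{\Pr(\operatorname{Bin}(N-s,p)=n-s')}{\Pr(\operatorname{Bin}(N,p)=n)} .$$

The first factor is bounded by (18) and (19). The second is bounded by (20) when $n<N$ and $s\le N/2$, and is at most one when $n=N$. This proves (b). $\Box$

### 3.3 Asymptotics of $C_m$

Define the normalized statistic

$$X_n=\frac{D_n-m\bar\delta(n/m)}{\sqrt m}.$$

**Lemma 5** *For $m,n\ge m_0$,*

$$E_nX_n^2\lesssim\beta(n/m)^2,\qquad\epsilon_n\lesssim\frac{\sqrt m\,\beta(n/m)}{m+n}\le\frac{\sqrt m\,\omega(n/m)}{n}. \tag{21}$$

*If $m\to\infty$ and $n/m\to\lambda_0\in(0,\infty)$, then*

$$E_nX_n\to0,\qquad\frac{\rho_n}m\to\bar f(\lambda_0),\qquad E_nX_n^+\to\frac{\bar f(\lambda_0)\sigma(\lambda_0)}{\sqrt{2\pi}},\qquad\sqrt m\,\epsilon_n\to\frac{\sigma(\lambda_0)}{\sqrt{2\pi}}. \tag{22}$$

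**Proof:** Let $\lambda=n/m$. Because the counts sum to $m\lambda$,

$$\sqrt m\,X_n=\sum_r\big(\psi_\lambda(k_r(n))-E\psi_\lambda(K)\big)=-\bar f(\lambda)\sum_r\xi(k_r(n)).$$

Split the first sum into two nearly equal halves. By Lemma 4(b) and (16), each half has second moment $\lesssim m\beta(\lambda)^2$. This proves the first bound in (21). The second follows from $\epsilon_n\le\sqrt{\operatorname{Var}_nD_n}/\rho_n$.

For the limit we use the Fourier formula for conditioned sums (see Holst (1981)):

$$E_ne^{-isX_n/\bar f}=\frac{J_m(s)}{J_m(0)},\qquad J_m(s)=\int_{|\zeta|\le\pi\sqrt m}\Big(Ee^{i(s\xi(K)+\zeta(K-\lambda))/\sqrt m}\Big)^md\zeta .$$

The variables $\xi(K)$ and $K-\lambda$ are centered and uncorrelated, and their moments are continuous in $\lambda$. So the integrand tends to $e^{-(\sigma^2s^2+v\zeta^2)/2}$, with $\sigma$ and $v$ evaluated at $\lambda_0$.

The atoms at $0$ and $1$ show that the squared modulus of the inner expectation is at most

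$$1-2\pi_\lambda(0)\pi_\lambda(1)\Big(1-\cos\frac{\zeta+s(\xi(1)-\xi(0))}{\sqrt m}\Big).$$

For fixed $s$ and large $m$, the argument of the cosine lies in $[-4,4]$, where $1-\cos x\ge cx^2$. The integrand is therefore dominated by a fixed Gaussian function of $\zeta$, and $J_m(s)/J_m(0)\to e^{-\sigma^2s^2/2}$.

Thus $X_n$ converges in law to a centered normal variable with standard deviation $\bar f(\lambda_0)\sigma(\lambda_0)$. By (21) it is uniformly integrable. All four limits now follow, using $\rho_n=m\bar f(\lambda)-\sqrt m\,E_nX_n$ and $D_n-d_n=\sqrt m\,(X_n-E_nX_n)$. $\Box$

The limit in Theorem 1 is the case $\varphi\equiv1$ of the following result.

**Theorem 2** *The function $\sigma$ is integrable. If $\varphi\ge0$ is bounded and continuous on $(0,\infty)$ and $a_n=\varphi(n/m)$, then*

$$\lim_{m\to\infty}\frac{C(a)}{\sqrt m}=\frac1{\sqrt{2\pi}}\int_0^\infty\varphi(\lambda)\sigma(\lambda)\,d\lambda .$$

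**Proof:** Let $\nu$ be the measure with density $\sigma/\sqrt{2\pi}$. By (21), $\sqrt m\,\epsilon_n\lesssim(1+n/m)^{-5/4}$ for $m,n\ge m_0$. The remaining $\epsilon_n$, with $n<m_0$, are each at most one. By (22) and dominated convergence, $\nu$ is finite and

$$\frac1{\sqrt m}\sum_{n/m\in J}\epsilon_n\to\nu(J)$$

for every interval $J\subseteq(0,\infty)$.

Partition $(0,\infty)$ into finitely many intervals $J$ and apply (11) to each. By (7),

$$\limsup_{m\to\infty}\frac{C(a)}{\sqrt m}\le\sum_J\nu(J)\sup_J\varphi .$$

The right side can be made arbitrarily close to $\int\varphi\,d\nu$. This proves the upper bound.

For the lower bound fix $0<\lambda_1<\lambda_2<\infty$. Let $\tau$ be the first $n\in[\lambda_1m,\lambda_2m]$ at which $X_n\ge0$. We show that $X_n$ is unlikely to become appreciably negative afterwards: for each $\eta>0$, uniformly in $N\in[\lambda_1m,\lambda_2m]$,

$$P_N(\tau\le N,\ X_N\le-\eta)\to0. \tag{23}$$

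On this event there is an $n\in[\lambda_1m,N)$ with $X_n-X_N\ge\eta$. With $\mu=n/m$ and $\lambda=N/m$, this reads

$$D_n-D_N\ge m\big(\bar\delta(\mu)-\bar\delta(\lambda)\big)+\eta\sqrt m . \tag{24}$$

In the independent model of Lemma 4, the left side becomes $\Sigma=\sum_r(\delta(K_r')-\delta(K_r))$. Its terms lie between $0$ and $\min(1,K_r-K_r')$, so $\operatorname{Var}\Sigma\le N-n$. By (15),

$$E\Sigma\le m\big(\bar\delta(\mu)-\bar\delta(\lambda)\big)-c_1(N-n),$$

where $c_1>0$ depends only on $\lambda_1$ and $\lambda_2$.

Thus (24) requires $\Sigma-E\Sigma\ge x$, where $x=c_1(N-n)+\eta\sqrt m$. By Bernstein's inequality this has probability at most

$$\exp\Big(-\frac{x^2}{2x/c_1+2x/3}\Big)\le e^{-c_2\eta\sqrt m},$$

with $c_2>0$ depending only on $c_1$. Conditioning on $\mathcal A$ costs a factor $O(m)$ by Lemma 4(a), and there are $O(m)$ choices of $n$. This proves (23).

Since $X_N\ge0$ implies $\tau\le N$, the Cauchy–Schwarz inequality gives

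$$0\le E_NX_N^+-E_N[X_N;\tau\le N]\le\eta+\sqrt{E_NX_N^2\;P_N(\tau\le N,\ X_N\le-\eta)} .$$

As $\eta$ is arbitrary, (21)–(23) show that whenever $N/m\to\lambda_0\in(\lambda_1,\lambda_2)$,

$$\sqrt m\,\frac{E_N[D_N-d_N;\tau\le N]}{\rho_N}=\frac m{\rho_N}E_N[X_N-E_NX_N;\tau\le N]\to\frac{\sigma(\lambda_0)}{\sqrt{2\pi}} .$$

These quantities are bounded in absolute value by $\sqrt m\,\epsilon_N$. Identity (10) and dominated convergence therefore give

$$\frac1{\sqrt m}\sum_{n/m\in J}P_n(\tau=n)\to\nu(J)$$

for every interval $J\subseteq[\lambda_1,\lambda_2]$. Taking fine partitions in (7), we obtain $\liminf C(a)/\sqrt m\ge\int_{\lambda_1}^{\lambda_2}\varphi\,d\nu$. Finally let $\lambda_1\to0$ and $\lambda_2\to\infty$. $\Box$

Since $\sigma$ is positive and integrable, $0<\kappa<\infty$. The proof of Theorem 1 is complete.

## 4 The hindsight allocation option with early exercise

The hindsight allocation option of Ordentlich and Cover pays $S_n^*$ on a fixed day $n$, and can be covered on every market with capital $1/V_n$. Suppose instead that the holder may exercise on any day $n$ and then receives $a_nV_nS_n^*$. Thus $a_n$ is what the payment would cost to cover if day $n$ were announced in advance. The least capital with which a non-anticipating strategy covers every exercise decision on every market is $C(a)$.

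Theorem 2 evaluates this cost for continuous schedules as $m\to\infty$. We now estimate it for all $m$ and all schedules. Define

$$F(\lambda)=\begin{cases}\lambda^2,&\lambda\le1,\\ 2-\lambda^{-1/4},&\lambda\ge1,\end{cases}\qquad y_n=\sqrt m\,F(n/m),$$

and group the days into the blocks

$$B_i=\{n\ge1:\ i-1\le y_n<i\},\qquad i=1,\dots,\lceil2\sqrt m\,\rceil .$$

The last block contains all sufficiently late days. A supremum over an empty block is zero.

**Theorem 3** *For every $m\ge2$ and every schedule $a$,*

$$C(a)\asymp\sum_i\ \sup_{n\in B_i}a_n ,$$

*with constants independent of both $m$ and $a$.*

**Remark:** It follows that guaranteeing $V_nS_n^*$ on all days from $N_1$ to $N_2$ costs $\asymp1+y_{N_2}-y_{N_1}$. For $N\le m$, the days up to $N$ together cost $\asymp1+N^2/m^{3/2}$. For $N\ge m$, all days from $N$ onward together cost $\asymp1+(m^3/N)^{1/4}$. Thus all horizons below $m^{3/4}$ and all horizons above $m^3$ can be covered at a cost bounded independently of $m$.

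Both halves of the proof use two elementary facts: $\lambda F'(\lambda)\asymp\omega(\lambda)$ for $\lambda\ne1$, and $\omega$ varies by a factor of at most four on any interval $[\mu,2\mu]$.

### 4.1 Upper bound on the price

By (7), it is enough to bound $\sum_{n\in B_i}P_n(\tau=n)$ by an absolute constant, for every block and every rule. For $m<m_0$ this follows from Theorem 1. For $m,n\ge m_0$, (21) gives

$$\epsilon_n\lesssim\frac{\sqrt m\,\omega(n/m)}n\asymp y_{n+1}-y_n .$$

The increments of $y_n$ within a block sum to at most one, and the terms $\epsilon_n$ with $n<m_0$ sum to at most $m_0$. Inequality (11) gives the required bound.

### 4.2 Lower bound on the price

One stopping rule can recognize many well-separated horizons at once.

**Lemma 6** *There is an absolute integer constant $L\ge1$ with the following property. Suppose $n_1<\dots<n_s$ satisfy $y_{n_1}\ge L$ and $y_{n_{l+1}}-y_{n_l}\ge L$ for $l<s$. Then some stopping rule has $P_{n_i}(\tau=n_i)\ge1/4$ for every $i$.*

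**Proof:** Since $y_n\le2\sqrt{\min(m,n)}$, taking $L\ge2\sqrt{m_0}$ ensures that $m,n_1\ge m_0$. Let $I=\{1,\dots,\lfloor m/2\rfloor\}$ and $\mu_l=n_l/m$, and let $\bar\psi_l$ be the mean of $\psi_{\mu_l}$ under $\pi_{\mu_l}$. Put

$$Y_l=\frac1{\sqrt m\,\beta(\mu_l)}\sum_{r\in I}\big(\psi_{\mu_l}(k_r(n_l))-\bar\psi_l\big).$$

By Lemma 4(b) and (16), $E_{n_l}Y_l^2\lesssim1$. Fix an absolute constant $R$ such that $P_{n_l}(Y_l<-R)\le1/8$. Let $\tau$ be the first $n_l$ at which $Y_l\ge-R$.

Fix $i$ and put $N=n_i$. The event $\mathcal E=\{\sum_{r\in I}k_r(N)\le N/2\}$ has $P_N$-probability at least $1/2$. Indeed, take a set of letters disjoint from $I$ and of the same size. The two sets have identically distributed totals, and at least one total is at most $N/2$.

It remains to bound the chance of stopping early. For $0<\mu<\lambda$,

$$\omega(\mu)\min(1,\lambda/\mu-1)\gtrsim\min\big(F(\mu),\,F(\lambda)-F(\mu)\big). \tag{25}$$

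For $\lambda\le2\mu$ this follows by integrating $F'$. For $\lambda>2\mu$ it holds because $\omega(\mu)$ equals either $F(\mu)$ or $2-F(\mu)$, and $F<2$.

Let $l<i$, and evaluate $Y_l$ in the independent model of Lemma 4 with $n=n_l$. By (16) its variance is at most $2$. Since $\psi_{\mu_l}-\delta$ is affine and $EK'=\mu_l$, we have $\bar\psi_l-E\psi_{\mu_l}(K')=\bar\delta(\mu_l)-E\delta(K')$. By (15) and (25), the mean of $Y_l$ is therefore at most

$$-c\min(y_{n_l},\,y_{n_i}-y_{n_l})\le-cL\min(l,i-l).$$

Take $L$ so large that $cL\ge2R$. Chebyshev's inequality and Lemma 4(b) give

$$P_N(\tau<N,\ \mathcal E)\le\sum_{l<i}P_N(Y_l\ge-R,\ \mathcal E)\lesssim\sum_{l<i}\frac1{L^2\min(l,i-l)^2}\lesssim\frac1{L^2}.$$

For a large enough absolute $L$, this probability is at most $1/8$. Then $P_N(\tau=N)\ge\frac12-\frac18-\frac18=\frac14$. $\Box$

To finish the proof of Theorem 3, choose one day from each non-empty block. Each chosen day $n$ in the first $L$ blocks has $a_n\le C(a)$, by (7) with $\tau\equiv n$.

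Divide the other chosen days into $L+1$ families according to their block index modulo $L+1$. Each family satisfies the hypothesis of Lemma 6, so by (7) its values $a_n$ sum to at most $4C(a)$. The sum over all chosen days is thus at most $(5L+4)C(a)$. Taking the supremum over the choices proves the lower bound. $\Box$

## 5 Conclusion

Knowing the horizon is worth a factor $C_m\sim\kappa\sqrt m$ in worst-case wealth. Without that knowledge, one strategy still comes within $0.93+0.34\sqrt{m-1}$ of the Ordentlich–Cover ratio on every day, for every number of assets. Theorem 3 explains the square root: the horizons form about $2\sqrt m$ blocks, each of which can be served at bounded cost and must, up to a constant factor, be paid for separately.

For fixed $m$, the constant $C_m$ is given here as the value of a stopping problem and not in closed form. As in the fixed-horizon theorem, the lower bounds allow price relatives to be zero, and they need not hold for restricted market models.
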